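# AN ALGORITHM FOR INFINITELY CONSTRAINED PROBLEMS WHICH USES ONLY COMPARISONS, AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic phase I–phase II algorithm for continuously differentiable problems in $n$ variables with a compact family of inequality constraints. It asks only which of two points is better. Every accumulation point of its iterates is stationary.

Suppose that the gradients are bounded by $G$ and are $L$-Lipschitz, and that the starting point is feasible, with cost within $D$ of the optimum. With suitable parameters, the algorithm reaches a feasible $\varepsilon$-stationary point in $O(n^2(1+LD/\varepsilon^2))$ comparisons, up to logarithmic factors. We prove that this order is optimal, again up to logarithmic factors, even among randomized methods which see the exact values of the cost and of the largest constraint. The optimality statement requires that $G\ge\sqrt n\,\varepsilon$, and that $LD/\varepsilon^2$ and $n/\ln(nLD/\varepsilon^2)$ exceed an absolute constant.

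## I. Introduction

Design specifications which must hold over a whole range of times or frequencies lead to the problem

$$\min\{f(z)\mid \psi(z)\le 0\},\qquad z\in\mathbb R^n, \tag{1}$$

in which

$$\psi(z)=\max_{\omega\in\Omega}\phi(z,\omega) \tag{2}$$

and $\Omega$ is compact. Trahan and Polak [1] treat finitely many ordinary constraints together with finitely many constraints distributed over an interval. This is the case in which $\Omega$ is a disjoint union of points and intervals.

Since a coordinate search can stall on the boundary of the feasible set, they supplement it with feasible directions steps. These steps locate the nearly active local maximizers of $\phi(z,\cdot)$ and form a difference approximation to the gradient at each one. Their main result, Theorem 2 of [1], asserts that all accumulation points are stationary. It assumes that the active set and the sets of nearly active local maximizers are finite, and it gives no estimate of the work.

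The finiteness assumptions are known to be unnecessary for methods which use gradients [2], and complexity bounds for such methods are available, for instance when $\phi$ is concave in $\omega$ [3]. Later derivative-free methods model the individual functions, as [1] does. This is so for the outer approximations method of Menickelly and Wild [4] and for the feasible directions method of Larson, Menickelly and Zebiane [5]. It is also so for the method of Davar and Grapiglia [6], which needs $O(n\varepsilon^{-2})$ evaluations of all components of a finite minimax problem. Mesh adaptive direct search [7] needs no models, but its guarantee concerns particular subsequences and carries no bound on the work. For a single smooth function, the direction of the gradient can be recovered from comparisons [8,9], and about $n\varepsilon^{-2}$ comparisons then suffice [9]. That recovery fails at the corners of $\psi$.

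For convex problems, about $n^2$ exact function values are sufficient [10,11]. They were recently shown to be necessary, by Kerger [12] for deterministic methods and by Zhang, Zhang, Qi and Lin [13] for randomized ones. One can apply [10,11] to (1) by adding a quadratic to the values of $f$ and $\psi$, which makes each step a convex problem. This requires Lipschitz gradients and numerical values, and so cannot be done with comparisons. For smooth nonconvex problems, Xia and Yuan [14] prove a lower bound of order $n\varepsilon^{-2}$ in high dimension. We know of no earlier lower bound containing the product $n^2\varepsilon^{-2}$.

We improve Theorem 2 of [1] in three ways.

(i) We obtain its conclusion from comparisons alone. The algorithm never sees a function value or an index $\omega$. Of the seven hypotheses of [1], only differentiability and the constraint qualification remain. The latter serves only to make stationary points feasible.

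(ii) For bounded Lipschitz gradients and a finite initial gap, we bound the number of comparisons by $n^2\varepsilon^{-2}$, up to problem constants and logarithms. The bound does not depend on $\Omega$.

(iii) For feasible starting points, and in the range of parameters given in the abstract, we show that no method which observes only $f$ and $\psi$ can do better by more than logarithmic factors. This lower bound does not apply to methods which observe the individual values $\phi(z,\omega)$.

The main device is a local variations search run *uphill*, with rapidly shrinking steps. All the comparisons made in such a search turn out to be consistent with the gradient of one function, however many constraints are active. The use of separated scales is related to Nesterov's lexicographic derivatives [15], and moving to a worse point occurs in the pyramid construction of Nemirovski and Yudin [16]. We feed the resulting direction to the center of gravity method [17]. The lower bound combines a hidden path, as in [18,19], with maxima of many linear functions, as in [12,13].

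## II. Definitions and Assumptions

The norm is Euclidean, $B(z,r)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors. We put

$$\psi_0(z)\triangleq\max\{0,\psi(z)\},\qquad F\triangleq\{z\mid\psi(z)\le0\}.$$

The functions $f$ and $\phi(\cdot,\omega)$, $\omega\in\Omega$, will be called the *components*. The following hypothesis is in force throughout.

**Assumption 1.** $\Omega$ is a compact metric space, $f$ is continuously differentiable, and $\phi$ and $\nabla_z\phi$ are continuous. □

We write $y\preceq x$, and say that $y$ is at least as good as $x$, if

$$\big[x\notin F\text{ and }\psi(y)\le\psi(x)\big]\quad\text{or}\quad\big[x,y\in F\text{ and }f(y)\le f(x)\big]. \tag{3}$$

This relation is total and transitive. A *comparison* is one test of whether $y\preceq x$.

The *leading component* at a point $w$ is $g=f$ if $w\in F$. If $w\notin F$, it is $g=\phi(\cdot,\omega)$ for any one $\omega$ with $\phi(w,\omega)=\psi(w)$. In both cases (3) gives

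$$y\preceq w\ \Longrightarrow\ g(y)\le g(w). \tag{4}$$

To measure stationarity we use a standard optimality function [2]. For $L>0$, let

$$M(z;h)\triangleq\max\Big\{\langle\nabla f(z),h\rangle,\ \max_{\omega\in\Omega}\big[\phi(z,\omega)+\langle\nabla_z\phi(z,\omega),h\rangle\big]\Big\}-\psi_0(z), \tag{5}$$

$$\theta_L(z)\triangleq\min_h\Big\{M(z;h)+\tfrac L2\|h\|^2\Big\}. \tag{6}$$

The function $M$ is continuous, is convex in $h$, and vanishes at $h=0$. We call $z$ *stationary* if $M(z;h)\ge0$ for all $h$, and *$\varepsilon$-stationary* if $\theta_L(z)\ge-\varepsilon^2/(2L)$.

A feasible point is stationary exactly when it satisfies the F. John condition. An infeasible point is stationary exactly when zero is in the convex hull of the gradients of the largest constraints. Assumption 4 of [1] excludes the second possibility, and under the hypotheses of [1] the stationary points are the points called desirable there. By duality in (6), a feasible $\varepsilon$-stationary point has F. John multipliers, summing to one, with gradient residual at most $\varepsilon$ and complementarity residual at most $\varepsilon^2/(2L)$.

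The next hypothesis is needed only for estimates of work. In it, $z_0$ is the starting point and $r_0$ is the largest search radius.

**Assumption 2.** On each ball $B(z,2r_0)$ with $z\preceq z_0$, the gradient of every component is bounded in norm by $G$ and is $L$-Lipschitz. Moreover,

$$\psi_0(z_0)+\sup\{f(x)-f(y)\mid x,y\in F,\ x\preceq z_0,\ y\preceq z_0\}\le D<\infty, \tag{7}$$

where an empty supremum is zero. □

For $z_0\in F$, condition (7) says that $f(z_0)-\inf_Ff\le D$.

## III. An Algorithm Model

Let $\gamma>0$. We say that $y$ *gains $\gamma$ over* $x$ in either of two cases:

- $x\in F$, $y\in F$ and $f(y)\le f(x)-\gamma$;
- $x\notin F$, and either $y\in F$ or $\psi(y)\le\psi(x)-\gamma$.

If $y$ gains $\gamma$ over $x$, then so does every $y'\preceq y$. Part (a) of the following theorem is a form of the argument used for Theorem 1 of [1].

**Theorem 1.** Let $\{z_i\}_{i\ge0}$ satisfy $z_{i+1}\preceq z_i$ for all $i$.

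(a) Suppose that for every nonstationary $\hat z$ there exist $\rho,\gamma>0$ such that $z_{i+1}$ gains $\gamma$ over $z_i$ whenever $i$ is sufficiently large and $z_i\in B(\hat z,\rho)$. Then every accumulation point of $\{z_i\}$ is stationary.

(b) If (7) holds, then for each $\gamma>0$ there are at most $1+D/\gamma$ indices $i$ for which $z_{i+1}$ gains $\gamma$ over $z_i$.

**Proof.** The values $\psi(z_i)$ do not increase until $F$ is entered. From then on the points stay in $F$ and the values $f(z_i)$ do not increase. Apart from the one step which enters $F$, each gain lowers $\psi$ or $f$ by at least $\gamma$. This proves (b).

In (a), a nonstationary accumulation point would produce infinitely many gains of a fixed size. If $F$ is never entered, this contradicts $\psi(z_i)>0$. Otherwise $f(z_i)\to-\infty$, which is impossible along a convergent subsequence. □

## IV. The Algorithm

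The algorithm is built from two subprocedures. Each takes a point, a radius $r>0$ and an integer $b\ge1$. We always write $\beta\triangleq2^{-b}$.

The first subprocedure keeps a current point $w$ and a step length $\delta$. It changes them only through the following operation, which takes a unit vector $d$ and costs one comparison.

**TEST$(d)$:** If $w\preceq w+\delta d$, set $w=w+\delta d$ and $\sigma=1$; else, set $\sigma=-1$. Set $\delta=\beta\delta$ and return $\sigma$.

Thus the *worse* of the two points is kept.

**Subprocedure 1.**

Input: $y,r,b$. Output: a unit vector $S_1(y,r,b)$.

*Step 0:* Set $w=y$, $\delta=\beta r$, $u=e_1$, $j=2$.

*Step 1:* If $j>n$, go to step 5.

*Step 2:* Define $d(\alpha)=u\cos\alpha+e_j\sin\alpha$. Set $\sigma_0=\mathrm{TEST}(d(0))$, $\alpha^-=0$, $\alpha^+=\pi$.

*Step 3:* Do the following $b$ times. Set $\alpha=(\alpha^-+\alpha^+)/2$. If $\mathrm{TEST}(d(\alpha))=\sigma_0$, set $\alpha^-=\alpha$; else, set $\alpha^+=\alpha$.

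*Step 4:* Set $d_j=d(\alpha^-)$, $u=d(\alpha^-+\pi/2)$, $j=j+1$, and go to step 1.

*Step 5:* Set $S_1(y,r,b)=\mathrm{TEST}(u)\,u$ and stop. □

At most $n(b+1)$ comparisons are made.

We say that a number $G$ and a nondecreasing function $\mu$ are *bounds on* a ball if, for every component $g$ and all $p,q$ in the ball,

$$\|\nabla g(p)\|\le G,\qquad\|\nabla g(p)-\nabla g(q)\|\le\mu(\|p-q\|).$$

By Assumption 1, every ball has bounds with $\mu(t)\to0$ as $t\to0$.

**Lemma 1.** Let $G,\mu$ be bounds on $B(y,2\beta r)$. Let $\nu=S_1(y,r,b)$, let $w$ be the final current point, and let $g$ be the leading component at $w$. Then $y\preceq w$ and $\|w-y\|\le2\beta r$. Furthermore, for some $\lambda\ge0$,

$$\|\nabla g(y)-\lambda\nu\|\le\sqrt n\,\big[\mu(2\beta r)+6\beta G\big]. \tag{8}$$

**Proof.** The step lengths are $\beta r,\beta^2r,\dots$, so all compared points lie in $B(y,2\beta r)$. Every compared point $p$ satisfies $p\preceq w$. Hence $g(p)\le g(w)$, by (4).

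Consider one test, with direction $d$, step $\delta$ and result $\sigma$, and let $w'$ be the point kept. The point discarded is $w'-\sigma\delta d$. The later steps have total length at most $2\beta\delta$, so

$$g(w')-g(w'-\sigma\delta d)\ge g(w')-g(w)\ge-2\beta\delta G.$$

By the mean value theorem,

$$\sigma\langle\nabla g(y),d\rangle\ge-\eta,\qquad\eta\triangleq\mu(2\beta r)+2\beta G. \tag{9}$$

The same function $g$ appears in (9) for every test.

Because $d(\pi)=-d(0)$, the inequalities

$$\sigma_0\langle\nabla g(y),d(\alpha^-)\rangle\ge-\eta,\qquad\sigma_0\langle\nabla g(y),d(\alpha^+)\rangle\le\eta$$

hold after step 2. By (9), step 3 preserves them. At the end of step 3 we have $\alpha^+-\alpha^-=\pi\beta$, and therefore

$$|\langle\nabla g(y),d_j\rangle|\le\eta+\pi\beta G,\qquad j=2,\dots,n.$$

Each execution of step 4 rotates the orthonormal pair $u,e_j$ in its plane. It follows that $d_2,\dots,d_n,\nu$ form an orthonormal basis. The last test gives $\langle\nabla g(y),\nu\rangle\ge-\eta$.

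Take $\lambda=\max\{0,\langle\nabla g(y),\nu\rangle\}$. Every coordinate of $\nabla g(y)-\lambda\nu$ in this basis is at most $\eta+\pi\beta G$ in absolute value. This proves (8). □

**Subprocedure 2.**

Input: $x,r,b$. Output: a point $S_2(x,r,b)$.

*Step 0:* Set $K_0=B(x,r)$.

*Step 1:* For $l=1,\dots,2nb$, let $y_l$ be the center of gravity of $K_{l-1}$, compute $\nu_l=S_1(y_l,r,b)$, and set

$$K_l=\{q\in K_{l-1}\mid\langle\nu_l,q-y_l\rangle\le0\}.$$

*Step 2:* Let $S_2(x,r,b)$ be a best point among $x,y_1,\dots,y_{2nb}$, and stop. □

The number of comparisons is at most $2nb[n(b+1)+1]\le6n^2b^2$.

**Lemma 2.** Let $G,\mu$ be bounds on $B(x,2r)$, and let $\gamma>0$. Suppose that $M(x;h)\le-2\gamma$ for some $h$ with $\|h\|\le r/2$, and that

$$\gamma/r\ge4\mu(2r)+2\sqrt n\,\mu(2\beta r)+15\sqrt n\,\beta G. \tag{10}$$

Then $S_2(x,r,b)$ gains $\gamma$ over $x$.

**Proof.** Suppose not. Then no $y_l$ gains $\gamma$ over $x$. Fix $l$, and let $w,g,\lambda$ be given by Lemma 1 at $y_l$. Since $y_l\preceq w$, the point $w$ does not gain $\gamma$ either. We first show that

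$$g(w)-g(x)-\langle\nabla g(x),h\rangle>\gamma. \tag{11}$$

*Case 1.* $w\notin F$. Then $g(w)=\psi(w)>\psi_0(x)-\gamma$. On the other hand, (5) gives $g(x)+\langle\nabla g(x),h\rangle\le\psi_0(x)-2\gamma$.

*Case 2.* $w\in F$. Then $x\in F$, $g=f$, and $f(w)>f(x)-\gamma$. Here (5) gives $\langle\nabla f(x),h\rangle\le-2\gamma$.

Thus (11) holds. Since $\|w-x\|\le2r$, it implies

$$\langle\nabla g(x),w-x-h\rangle>\gamma-2r\mu(2r).$$

Let $q\in B(x+h,\beta r)$. This ball lies in $K_0$, so $\|y_l-q\|\le2r$. The vectors $y_l-q$ and $w-x-h$ differ by at most $3\beta r$. Using (8) and then (10), we obtain

$$\lambda\langle\nu_l,y_l-q\rangle>\gamma-2r\mu(2r)-3\beta rG-2r\Big(\mu(2r)+\sqrt n\,[\mu(2\beta r)+6\beta G]\Big)\ge0.$$

Hence no cut removes $q$, and $\operatorname{vol}K_{2nb}\ge\beta^n\operatorname{vol}K_0$.

By Grünbaum's theorem [20], a hyperplane through the center of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume on either side. Since $(1-1/e)^2<1/2$, we have $\operatorname{vol}K_{2nb}<\beta^n\operatorname{vol}K_0$. This is a contradiction. □

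**The Algorithm**

*Data:* $z_0\in\mathbb R^n$, $r_0>0$, an integer $b_0\ge1$.

*Step 0:* Set $i=0$.

*Step 1:* Set $l_i=\lfloor\log_2(i+1)\rfloor$ and $b=b_0+l_i$.

*Step 2:* Compute $S_2(z_i,2^{-j}r_0,b)$ for $j=0,1,\dots,l_i$.

*Step 3:* Let $z_{i+1}$ be a best one of these points. Set $i=i+1$ and go to step 1. □

We now state the main result.

**Theorem 2.** Let Assumption 1 hold, and let $\{z_i\}$ be constructed by the algorithm from any data.

(a) We have $z_{i+1}\preceq z_i$ for all $i$, and every accumulation point of $\{z_i\}$ is stationary. If some iterate is feasible, or if Assumption 4 of [1] holds, then every accumulation point is a feasible F. John point.

(b) Let Assumption 2 hold as well, and let $0<\varepsilon\le\min\{G,80Lr_0\}$. Put

$$\Gamma=\max\Big\{\frac{80Lr_0}{\varepsilon},\ \frac{150\sqrt n\,G}{2^{b_0}\varepsilon}\Big\},\qquad N_\varepsilon=2\Gamma+1+\frac{640LD}{\varepsilon^2}. \tag{12}$$

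Then at most $N_\varepsilon$ terms of the whole sequence fail to be $\varepsilon$-stationary. An $\varepsilon$-stationary iterate is constructed within

$$7n^2N_\varepsilon\,(b_0+\log_2N_\varepsilon)^3 \tag{13}$$

comparisons. It is feasible if $z_0$ is feasible.

**Proof.** (a) Monotonicity follows from step 2 of Subprocedure 2. Let $\hat z$ be nonstationary. By the continuity of $M$, there exist $\hat h\ne0$ and $\alpha,\rho>0$ such that

$$M(x;\hat h)\le-4\alpha\|\hat h\|\qquad\forall x\in B(\hat z,\rho).$$

Take bounds $G,\mu$ on $B(\hat z,\rho+2r_0)$, with $\mu(t)\to0$ as $t\to0$. Fix $r=2^{-j}r_0\le2\|\hat h\|$ so small that $(4+2\sqrt n)\mu(2r)\le\alpha/2$.

By convexity, $h=r\hat h/(2\|\hat h\|)$ satisfies $M(x;h)\le-2\alpha r$ on $B(\hat z,\rho)$. For all large $i$ we have $l_i\ge j$ and $15\sqrt n\,\beta G\le\alpha/2$. Lemma 2 then applies, with $\gamma=\alpha r$, whenever $z_i\in B(\hat z,\rho)$. By Theorem 1(a), all accumulation points are stationary. The last assertion follows from the closedness of $F$ and the remarks after (6).

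(b) Let $i+1\ge2\Gamma$, so that $2^{l_i}\ge\Gamma$. Then $\beta\le\varepsilon/(150\sqrt n\,G)$, and one of the radii used in step 2 satisfies

$$\frac{\varepsilon}{160L}<r\le\frac{\varepsilon}{80L}.$$

Suppose that $z_i$ is not $\varepsilon$-stationary. Then, for some $\hat h$,

$$M(z_i;\hat h)<-\frac{\varepsilon^2}{2L}-\frac L2\|\hat h\|^2\le-\max\Big\{\frac{\varepsilon^2}{2L},\ \varepsilon\|\hat h\|\Big\}.$$

Let $h=\hat h$ if $\|\hat h\|\le r/2$, and let $h=r\hat h/(2\|\hat h\|)$ otherwise. In both cases $M(z_i;h)\le-\varepsilon r/2$.

With $\mu(t)=Lt$, the right side of (10) is

$$8Lr+4\sqrt n\,\beta Lr+15\sqrt n\,\beta G\le\frac\varepsilon{10}+\frac\varepsilon{20}+\frac\varepsilon{10}=\frac\varepsilon4.$$

By Lemma 2, $z_{i+1}$ gains $\varepsilon r/4\ge\varepsilon^2/(640L)$ over $z_i$. Theorem 1(b) bounds the number of such indices by $1+640LD/\varepsilon^2$. Fewer than $2\Gamma$ indices have $i+1<2\Gamma$. This gives the bound $N_\varepsilon$.

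Consequently one of $z_0,\dots,z_{\lfloor N_\varepsilon\rfloor}$ is $\varepsilon$-stationary. Iteration $i$ uses at most $6n^2b^2(l_i+1)+l_i\le7n^2b^3$ comparisons, and (13) follows. □

For any fixed data, $\Gamma$ grows only like $1/\varepsilon$. If $L$ and $G$ are known, we may take $r_0=\varepsilon/(80L)$ and $b_0=\lceil\log_2(150\sqrt n\,G/\varepsilon)\rceil$, which gives $\Gamma=1$. Writing $X\triangleq LD/\varepsilon^2$, we then obtain from (13), for $X\ge2$, the bound

$$O\big(n^2X\,\ln^3(nXG/\varepsilon)\big) \tag{14}$$

with an absolute constant.

The algorithm does not certify which iterates are $\varepsilon$-stationary. However, an iterate drawn uniformly from the first $2\lceil N_\varepsilon\rceil$ is $\varepsilon$-stationary with probability at least $1/2$.

The proof also allows $z_{i+1}$ to be replaced by any point which is at least as good. Thus our iteration can serve as the spacer step between finite local variations searches, as in [1], the cost of those searches being added to (13).

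## V. A Lower Bound

In this section a *method* is any measurable, possibly randomized, rule which chooses points one after another. It is given $z_0$, the constants of the problem and the whole function $f$. At each chosen point it learns the exact value of $\psi$. Any point which it reports counts as a chosen point. Such a method can simulate a comparison with two evaluations.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $L,G,D,\varepsilon>0$, and suppose that

$$X=\frac{LD}{\varepsilon^2}\ge C_0,\qquad K\triangleq\min\Big\{\frac n{\ln(nX)},\ \frac{G^2}{\varepsilon^2}\Big\}\ge C_0 .$$

Then for every method there exist a problem (1), with $\Omega=[0,1]$ and $f$ linear, and a point $z_0\in F$, such that:

(i) Assumptions 1 and 2 hold, with the bounds $G$ and $L$ valid on all of $\mathbb R^n$.

(ii) With probability at least $1/2$, none of the first $c_0\,nKX/\ln n$ chosen points is both feasible and $\varepsilon$-stationary. □

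When $G\ge\sqrt n\,\varepsilon$, the number in (ii) is

$$\frac{c_0\,n^2X}{\ln n\,\ln(nX)},$$

which agrees with (14) up to logarithmic factors.

The feasible set which we construct is a tube around a random path. At each bend there is a gate made of $k$ constraints. The gate conceals the next direction of the path until about $nk/\ln k$ evaluations have been spent on it.

Let $m=n-1$, and write $z=(s,y)\in\mathbb R\times\mathbb R^m$. Fix $\kappa=1/500$, $\Lambda=4000$, and integers $k\ge2$, $T\ge3$. Let $a_{t,i}$, for $1\le t\le T$ and $1\le i\le k$, be independent Gaussian vectors in $\mathbb R^m$ with mean zero and covariance $(k/m)I$. We refer to $a_{t,1},\dots,a_{t,k}$ as *block $t$*. Define

$$v_t=\frac1k\sum_{i=1}^ka_{t,i},\qquad v_{T+1}=0,\qquad x_0=0,\qquad x_t=x_{t-1}+\Lambda v_t .$$

Fix a smooth nondecreasing function $\zeta$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The path is

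$$x(s)=\Lambda\sum_{t=1}^T\zeta(s-t+1)\,v_t .$$

Fix also a smooth function $\chi(y)$, nondecreasing in $\|y\|$ and with a radial profile independent of $m$, which equals $\|y\|^2/400-1$ for $\|y\|\le20$ and equals $1$ for $\|y\|\ge40$. Then $|\chi|\le1$, and $\chi(y)\le0$ exactly when $\|y\|\le20$.

The cost is $f(s,y)=-s$. The constraint functions are $\chi(y-x(s))$, $s-T-1$, and

$$\ell_{t,i}(y)=2-\langle a_{t,i},y-x_{t-1}\rangle-2\kappa\sqrt{1+\|y-x_{t-1}\|^2}. \tag{15}$$

We attach these functions to equally spaced points of $[0,1]$ and interpolate linearly in $\omega$. This changes neither $\psi$, nor $M$, nor the bounds on derivatives.

Call a vector $w$ *$t$-neutral* if $|\langle a_{t,i},w\rangle|\le\kappa\|w\|$ for all $i$. By averaging, it then satisfies $|\langle v_t,w\rangle|\le\kappa\|w\|$. If $w$ is independent of block $t$, the Gaussian tail bound gives

$$\Pr\{w\text{ is not }t\text{-neutral}\}\le2k\pi_0,\qquad\pi_0\triangleq\exp\big(-\kappa^2m/(16k)\big). \tag{16}$$

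The next three propositions are proved in Appendix A. The first says that the tube contains no nearly stationary points before its end.

**Proposition 1.** There are absolute constants $L_1,G_1\ge1$, $\varepsilon_1\in(0,1)$ and $C_1$, and an event $E$ of probability at least $1-C_1kT^2\pi_0$, on which the following hold.

(a) $0.9\le\|v_t\|\le1.1$ for $t\le T$. The gradients of all components are bounded by $G_1\sqrt k$ and are $L_1$-Lipschitz.

(b) The point $z_0=(0,4v_1+4v_2)$ is feasible.

(c) Every feasible $z=(s,y)$ with $s\le T$ satisfies $\theta_{L_1}(z)<-\varepsilon_1^2/(2L_1)$. □

For $t\le T$, let $\chi_t(s,y)$ equal $\chi(y-x(s))$ if $s\le t-1$, and $1$ otherwise. Define

$$\psi^t(s,y)=\max\Big\{\chi_t(s,y),\ s-T-1,\ \max_{u\le t,\ i\le k}\ell_{u,i}(y)\Big\}. \tag{17}$$

This value can be computed from the blocks preceding $t$ and the single number $\min_i\langle a_{t,i},y-x_{t-1}\rangle$.

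**Proposition 2.** Suppose that $E$ occurs, that

$$\langle v_t,y-x_{t-1}\rangle\le\kappa\|y-x_{t-1}\|, \tag{18}$$

and that $y-x_{u-1}$ is $u$-neutral for $t<u\le T$. Then $\psi(s,y)=\psi^t(s,y)$ for all $s$. In particular, $(s,y)\in F$ implies $s\le t-1$. □

The third proposition concerns one gate. It is an estimate of the kind which underlies the convex lower bounds [12,13]. We prove it directly in the form required here.

**Proposition 3.** Let $a_1,\dots,a_k$ be one block, with average $v$. Let a deterministic measurable rule choose $d_1,\dots,d_Q\in\mathbb R^m$, where $Q\ge1$ and $Q+1\le km$. After choosing $d_j$, the rule is told $\min_i\langle a_i,d_j\rangle$. Then

$$\Pr\{\langle v,d_j\rangle>\kappa\|d_j\|\text{ for some }j\le Q\}\le\frac{32\,Q\ln k}{\kappa^2km}+Qe^{-\kappa^2m/8}. \tag{19}$$

□

**Proof of Theorem 3.** Let $c_1=\min\{\kappa^2/128,\ \varepsilon_1^2/G_1^2\}$, and choose

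$$T=\Big\lfloor\frac{\varepsilon_1^2X}{L_1}\Big\rfloor-1,\qquad k=\lfloor c_1K\rfloor,\qquad Q=\Big\lfloor\frac{\kappa^2km}{512\ln k}\Big\rfloor,\qquad N=\Big\lfloor\frac{Q(T-2)}2\Big\rfloor .$$

If $C_0$ is large, these integers are admissible and the right side of (19) is at most $1/8$. Also $N\ge c_0nKX/\ln n$ for an absolute constant $c_0>0$. Finally, $m/k\ge\ln(nX)/(2c_1)$, so $\pi_0\le(nX)^{-4}$.

Replace each component $g(z)$ by $Ag(z/R)$, and replace $z_0$ by $Rz_0$, where

$$A=\frac{\varepsilon^2L_1}{\varepsilon_1^2L},\qquad R=\frac{\varepsilon L_1}{\varepsilon_1L}.$$

On $E$, the new gradients are $L$-Lipschitz and are bounded by $\varepsilon G_1\sqrt k/\varepsilon_1\le G$. The initial gap is at most $A(T+1)\le D$. The new value of $\theta_L$ at $Rz$ is $A\theta_{L_1}(z)$, and $A\varepsilon_1^2/(2L_1)=\varepsilon^2/(2L)$. By Proposition 1(c), it is therefore enough to work with the unscaled problem and show that the method finds no feasible point with $s>T$.

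Fix the random seed of the method and consider the following experiment. The method is given $z_0$, which depends only on blocks 1 and 2. A counter $t$, called the *level*, starts at 3. Whenever the method proposes a point $(s,y)$, we increase $t$ as long as $t\le T$ and (18) fails. If $t$ exceeds $T$, the experiment is abandoned. Otherwise we answer with $\psi^t(s,y)$. The experiment ends after $N$ answers.

*The experiment is seldom abandoned.* Call level $t$ *short* if it is entered and then left with fewer than $Q$ answers given at that level. The blocks preceding $t$ determine whether level $t$ is entered, the history up to that moment, and the pending point.

Condition on these blocks, and imagine answering with $\psi^t$ indefinitely. The vectors $y-x_{t-1}$ are then chosen by a rule of the kind in Proposition 3. If level $t$ is short, one of the first $Q$ of them violates (18). Hence each level is short with probability at most $1/8$.

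If the experiment is abandoned, all $T-2$ levels have been left after fewer than $N$ answers in total. More than half of them must then be short. By Markov's inequality, this has probability at most $1/4$.

*The answers are usually correct.* Let $E'$ be the event that, for all $j\le N$ and $u\le T$, the vector $y_j-x_{u-1}$ is $u$-neutral whenever the $j$th point $(s_j,y_j)$ is answered at a level below $u$. The blocks preceding $u$ determine whether the point is so answered and, if it is, they determine $y_j-x_{u-1}$. Thus (16) gives

$$\Pr\{E\text{ or }E'\text{ fails}\}\le(C_1kT^2+2kNT)\,\pi_0 .$$

Since $k\le n$, $T\le X$ and $N\le n^2X$, this is at most $1/4$ when $C_0$ is large.

With probability at least $1/2$, therefore, both $E$ and $E'$ occur and the experiment is completed. By Proposition 2, all its answers are then true values of $\psi$. The experiment thus coincides with the actual run of the method, and every feasible point among the first $N$ has $s\le T-1$.

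This holds for every seed. By Fubini's theorem, there is a choice of blocks in $E$ for which the method fails with probability at least $1/2$ over its seed. □

## VI. Conclusions

For continuously differentiable data, the convergence property established in [1] can be obtained by ranking designs two at a time, with no information about individual constraints. For bounded Lipschitz gradients and a feasible start, the cost of reaching a feasible $\varepsilon$-stationary point is of order $n^2LD/\varepsilon^2$, up to logarithms, when the hypotheses of Theorem 3 hold and $G\ge\sqrt n\,\varepsilon$. In that range, neither randomization nor exact values of $f$ and $\psi$ save more than logarithmic factors.

The results count comparisons and evaluations only. They do not count the arithmetic needed for centers of gravity. Subprocedure 1 uses steps as small as $r\beta^{n(b+1)}$, so it relies on exact comparisons. Finally, the problems in Theorem 3 need not satisfy Assumption 4 of [1] at infeasible points, a hypothesis which Theorem 2(b) does not use either.

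## Appendix A

We prove Propositions 1, 2 and 3. The first two use the following inequality. If $\|v\|\ge0.9$, $\langle v,d\rangle\le\kappa\|d\|$ and $\lambda\ge0$, then

$$\|d-\lambda v\|\ge\tfrac12\max\{\|d\|,\lambda\}. \tag{A1}$$

Indeed, $\langle v,d\rangle\le\frac12\|v\|\|d\|$, and so

$$\|d-\lambda v\|^2\ge\|d\|^2-\lambda\|v\|\|d\|+\lambda^2\|v\|^2\ge\tfrac34\max\{\|d\|,\lambda\|v\|\}^2 .$$

**Proof of Proposition 1.** We define the *guide points* by

$$p=x_{t-1}+(j+4)v_t+4v_{t+1},\qquad1\le t\le T,\quad j=0,1,\dots,\Lambda. \tag{A2}$$

Write $p=\sum_{u\le T}\alpha_uv_u$, where $\alpha_u=\Lambda$ for $u<t$, $\alpha_t=j+4$, $\alpha_{t+1}=4$, and $\alpha_u=0$ for $u>t+1$. The vector

$$w_u(p)\triangleq p-x_{u-1}-\alpha_uv_u$$

does not involve block $u$.

Let $E$ be the event that $w_u(p)$ is $u$-neutral for every guide point $p$ and every $u\le T$, and that

$$\|a_{t,i}\|^2\le2k,\qquad|\langle a_{t,i},v_t\rangle-1|\le\kappa\qquad\forall t,i. \tag{A3}$$

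To estimate its probability, put $\xi_i=\sqrt{m/k}\,a_{t,i}$. These are standard Gaussian vectors, and

$$\langle a_{t,i},v_t\rangle=\frac{\|\xi_i\|^2}m+\frac1m\Big\langle\xi_i,\sum_{i'\ne i}\xi_{i'}\Big\rangle .$$

By the chi-square tail bound, the first term differs from 1 by more than $\kappa/2$ with probability at most $2e^{-\kappa^2m/32}\le2\pi_0$. Given $\xi_i$ with $\|\xi_i\|^2\le2m$, the second term is a centered Gaussian with variance at most $2k/m$. It exceeds $\kappa/2$ in absolute value with probability at most $2\pi_0$. Together with (16), this shows that $E$ fails with probability at most

$$4kT\pi_0+2k(\Lambda+1)T^2\pi_0 .$$

We assume from now on that $E$ occurs.

(a) Averaging (A3) over $i$ gives $|\,\|v_t\|^2-1|\le\kappa$. At each $s$, at most one term of $x(s)$ has nonzero derivatives. Hence $\chi(y-x(s))$ has gradient and Hessian bounded by absolute constants. The function $\ell_{t,i}$ has gradient bounded by $\sqrt{2k}+2\kappa$ and Hessian bounded by $2\kappa$. The two remaining functions are affine, with unit gradients.

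(b) We show that every guide point satisfies

$$\ell_{u,i}(p)\le-1\qquad\forall u,i. \tag{A4}$$

Put $d=p-x_{u-1}=\alpha_uv_u+w_u(p)$. Then $\|w_u(p)\|\le\|d\|+1.1\alpha_u$. By (A3) and neutrality,

$$\ell_{u,i}(p)\le2-(1-\kappa)\alpha_u+\kappa\|w_u(p)\|-2\kappa\|d\|\le2-\tfrac34\alpha_u-\kappa\|d\| .$$

If $u\le t+1$, then $\alpha_u\ge4$, and (A4) follows. If $u\ge t+2$, then

$$d=w_{u-1}(p)-(\Lambda-\alpha_{u-1})v_{u-1},\qquad\alpha_{u-1}\le4 .$$

By (A1), $\kappa\|d\|\ge\kappa(\Lambda-4)/2>3$, and (A4) follows again.

Every point $x(s)$ has the form $x_{t-1}+\lambda v_t$ with $1\le t\le T$ and $0\le\lambda\le\Lambda$. Taking $j=\lfloor\lambda\rfloor$ in (A2), we obtain a guide point with

$$\|p-x(s)\|\le10,\qquad\chi(p-x(s))\le-\tfrac34 . \tag{A5}$$

For $s=0$ this point is $4v_1+4v_2$, which proves (b).

(c) Let $z=(s,y)$ be feasible, with $s\le T$, and choose $p$ as in (A5). Then $\|y-x(s)\|\le20$ and $\|p-y\|\le30$. Since $\chi$ is convex on $B(0,20)$,

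$$\chi(y-x(s))+\langle\nabla\chi(y-x(s)),p-y\rangle\le-\tfrac34 .$$

Each $\ell_{u,i}$ is the sum of an affine function and a $2\kappa$-Lipschitz function. By (A4),

$$\ell_{u,i}(y)+\langle\nabla\ell_{u,i}(y),p-y\rangle\le\ell_{u,i}(p)+4\kappa\|p-y\|\le-\tfrac34 .$$

Choose an absolute constant $\alpha\in(0,\frac12]$ such that $\alpha\,|\partial_s\chi(y-x(s))|\le\frac14$ everywhere. For $h=(\alpha,p-y)$, every linearized constraint is at most $-\frac12$, and $\langle\nabla f,h\rangle=-\alpha$. Thus $M(z;h)\le-\alpha$ and $\|h\|\le31$. By convexity,

$$\theta_{L_1}(z)\le\min_{0\le\lambda\le1}\Big\{-\alpha\lambda+\frac{31^2L_1}2\lambda^2\Big\}=-\frac{\alpha^2}{2\cdot31^2L_1}.$$

We may therefore take $\varepsilon_1=\alpha/32$. □

**Proof of Proposition 2.** The hypotheses and (A1) give

$$\|y-x_{u-1}-\lambda v_u\|\ge\tfrac12\max\{\|y-x_{u-1}\|,\lambda\}\qquad\forall\lambda\ge0,\quad t\le u\le T. \tag{A6}$$

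In particular, $\|y-x_u\|\ge\Lambda/2$ for $t\le u\le T$. For $u>t$, neutrality now yields

$$\ell_{u,i}(y)\le2-\kappa\|y-x_{u-1}\|\le-2<\chi(y-x(s)).$$

These constraints may thus be omitted from the maximum which defines $\psi$. If $s\le t-1$, nothing more is needed. For $s>t-1$ we must show that $\chi(y-x(s))$ may be replaced by 1.

*Case 1.* $s\ge t$. Either $x(s)=x_T$, or $x(s)$ lies on a segment $[x_{u-1},x_u]$ with $u>t$. By (A6), $\|y-x(s)\|\ge\Lambda/4>40$. Hence $\chi(y-x(s))=1$.

*Case 2.* $t-1<s<t$. If $\chi(y-x(s))\ne1$, then $\|y-x(s)\|<40$, and (A6) gives $\|y-x_{t-1}\|<80$. By (18),

$$\max_i\ell_{t,i}(y)\ge\frac1k\sum_i\ell_{t,i}(y)\ge2-80\kappa-162\kappa>1 .$$

The replacement therefore leaves the maximum unchanged. □

**Proof of Proposition 3.** Put $\xi_i=\sqrt{m/k}\,a_i$. Then $\Xi=(\xi_1,\dots,\xi_k)$ is a standard Gaussian vector in $\mathbb R^{km}$, and $v=(km)^{-1/2}\sum_i\xi_i$.

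Let $\mathcal F$ be generated by the $Q$ answers together with the least minimizing index for each answer. All the $d_j$ are $\mathcal F$-measurable. We use a bar to denote conditional expectation given $\mathcal F$.

For a fixed sequence $\tau\in\{1,\dots,k\}^Q$, define the *$\tau$-run* by giving the rule the answer $\langle a_{\tau_j},d_j\rangle$ at step $j$. If necessary, the rule is first extended measurably to all sequences of answers. When $\tau$ is the true sequence of indices, the $\tau$-run is the true run.

*(i) The conditional law.* In the $\tau$-run, each answer is a linear functional of one $\xi_i$, chosen on the basis of earlier answers. By induction on $j$, the $\xi_i$ are independent given these answers, and each is a standard Gaussian conditioned on an affine subspace.

The true sequence of indices is $\tau$ exactly when, in the $\tau$-run, each $\langle a_i,d_j\rangle$ is at least the $j$th answer, with strict inequality for $i<\tau_j$. Given the answers, this condition restricts each $\xi_i$ separately to a convex set.

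Consequently the $\xi_i$ are independent given $\mathcal F$. Moreover, the conditional law of $\Xi$ is almost surely a Gaussian with identity covariance on an affine subspace, conditioned on a convex subset of positive measure.

*(ii) The conditional mean.* For $i\ne i'$, conditional independence gives $\mathbb E\langle\bar\xi_i,\bar\xi_{i'}\rangle=\mathbb E\langle\xi_i,\xi_{i'}\rangle=0$. Therefore

$$\mathbb E\|\bar v\|^2=\frac{\mathbb E\|\bar\Xi\|^2}{km}. \tag{A7}$$

Let $U$ be a unit vector, given as a measurable function of the indices and the answers, such that $\langle\bar\Xi,U\rangle=\|\bar\Xi\|$. By Jensen's inequality, $\mathbb E\|\bar\Xi\|^2\le\mathbb E\langle\Xi,U\rangle^2$. Let $U_\tau$ be the same function evaluated at $\tau$ and at the answers of the $\tau$-run.

Apply the Gram–Schmidt process to the $Q$ functionals of the $\tau$-run, followed by $U_\tau$. Whenever a vector depends linearly on its predecessors, insert a new orthogonal direction. This gives $Q+1$ orthonormal directions, each determined by the coordinates of $\Xi$ along the previous ones. Those coordinates are therefore independent standard Gaussians.

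The sum $W_\tau$ of their squares satisfies

$$\langle\Xi,U_\tau\rangle^2\le W_\tau,\qquad\mathbb Ee^{W_\tau/4}=2^{(Q+1)/2}.$$

Since $U$ is one of the $U_\tau$, another use of Jensen's inequality gives

$$\mathbb E\|\bar\Xi\|^2\le\mathbb E\max_\tau W_\tau\le4\ln\big(k^Q\,2^{(Q+1)/2}\big)\le8Q\ln k .$$

By (A7) and Markov's inequality,

$$\Pr\{\|\bar v\|>\kappa/2\}\le\frac{32\,Q\ln k}{\kappa^2km}. \tag{A8}$$

*(iii) Deviations from the mean.* We use the following case of the Brascamp–Lieb inequality [21]. If a Gaussian law with identity covariance and arbitrary mean is conditioned on a convex set, then the variance of $\langle u,\cdot\rangle$ is at most $\|u\|^2$.

Exponential tilting only changes the mean of the underlying Gaussian. By (i), the conditional logarithmic moment generating function of $\langle u,\Xi\rangle$ therefore has second derivative at most $\|u\|^2$ everywhere. It follows that, for $\mathcal F$-measurable $u\ne0$ and $\lambda>0$,

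$$\Pr\{\langle u,\Xi-\bar\Xi\rangle>\lambda\mid\mathcal F\}\le\exp\big(-\lambda^2/(2\|u\|^2)\big).$$

For $d_j\ne0$, take $u=(km)^{-1/2}(d_j,\dots,d_j)$, so that $\|u\|^2=\|d_j\|^2/m$. We obtain

$$\Pr\{\langle v-\bar v,d_j\rangle>\kappa\|d_j\|/2\}\le e^{-\kappa^2m/8}. \tag{A9}$$

For $d_j=0$ the inequality inside the braces cannot hold. Summing (A9) over $j$ and adding (A8) proves (19). □
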